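# Learning Decision Lists without Interaction Requires a Nearly Linear Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-independent PAC learning when every user holds one example and sends one message, which is either $\varepsilon$-locally private or $\ell$ bits long. Daniely and Feldman proved that learning decision lists on $d$ variables without interaction takes $2^{\Omega(d^{1/3})}/e^{\varepsilon}$ users. Their bound also holds for label-non-adaptive algorithms, which may ask adaptive questions about unlabeled data. It says nothing once $\varepsilon$ or $\ell$ is much larger than $d^{1/3}$.

We determine the logarithm of the sample complexity, up to a constant factor, in both models and for every budget. Writing $\varepsilon=\ell\ln 2$, it is
$$\Theta\Big(\ln d+\frac{d}{\ell+\sqrt d}\Big)\qquad\text{and}\qquad\Theta\Big(\ln d+d^{1/3}\ln^{2/3}\big(1+d/\ell^{3/2}\big)\Big)$$
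for non-interactive and label-non-adaptive algorithms, respectively. Polynomially many users therefore suffice exactly when $\ell=\Omega(d/\ln d)$, whereas $\ell=1$ suffices with interaction. For linear separators the corresponding threshold is $d-O(\ln d)$. We also show that decision lists have margin complexity $\exp(\Theta(d^{1/3}\ln^{2/3}d))$. Our proofs bypass statistical queries, using a complex two-point inequality to bound what one message reveals.

## 1 Overview

A server wishes to learn an unknown function $f$ from a class $C$. Each of $n$ users holds an independent example $(x,f(x))$, with $x$ drawn from an unknown distribution. The server assigns each user a randomized map and receives its value on that user's example. Under local differential privacy (LDP) [KLNRS11] the map must be $\varepsilon$-differentially private. Under a communication constraint [BD98, SVW16] its output must have at most $\ell$ bits.

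An algorithm is *non-interactive* if it chooses all the maps in advance. It is *label-non-adaptive* if it chooses in advance all the maps that read the label.

With interaction, decision lists and linear separators on $d$ Boolean variables can be learned from $\mathrm{poly}(d)$ users, for constant $\varepsilon$ or for $\ell=1$ [Kea98, DV04]. Daniely and Feldman [DF19] showed that label-non-adaptive learning is governed by the margin complexity $\mathsf{MC}(C)$. They deduced lower bounds of $2^{\Omega(d^{1/3})}/e^\varepsilon$ for decision lists and $2^{\Omega(d)}/e^\varepsilon$ for linear separators. For short messages, $2^\ell$ replaces $e^\varepsilon$.

These bounds leave two questions open. Is $d^{1/3}$ the right exponent for decision lists? And can a moderate increase in the budget replace interaction, as the denominators suggest? Margin complexity cannot raise the exponent by more than logarithmic factors [KS06]. The denominators come from simulating the algorithm with statistical queries (SQ), so removing them calls for a different method.

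### 1.1 Our results

We use one integer *budget* $\ell\ge1$ for both constraints, with $\varepsilon=\ell\ln2$. Our lower bounds hold under either constraint, and our algorithms satisfy both at once.

**Theorem 1.1.** *Fix $\alpha\in(0,1/2)$. Let $d$ be sufficiently large and $1\le\ell\le d$. The least number $n$ of users needed to PAC learn decision lists on $d$ variables with error $\alpha$ and budget $\ell$ satisfies*

*(a) for non-interactive algorithms,*
$$\ln n=\Theta\Big(\ln d+\frac d{\ell+\sqrt d}\Big);$$

*(b) for label-non-adaptive algorithms,*
$$\ln n=\Theta\Big(\ln d+d^{1/3}\ln^{2/3}\big(1+d/\ell^{3/2}\big)\Big).$$

*The implied constants depend only on $\alpha$.*

The table gives the order of $\ln n$ at four budgets.

| Budget $\ell$ | Lower bound of [DF19] | Non-interactive | Label-non-adaptive |
|---|---|---|---|
| $1$ | $d^{1/3}$ | $\sqrt d$ | $d^{1/3}\ln^{2/3}d$ |
| $\sqrt d$ | vacuous | $\sqrt d$ | $d^{1/3}\ln^{2/3}d$ |
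| $d^{2/3}$ | vacuous | $d^{1/3}$ | $d^{1/3}$ |
| $d/\ln d$ | vacuous | $\ln d$ | $\ln d$ |

For linear separators the two models have the same answer.

**Theorem 1.2.** *Under the same conditions, learning linear separators on the Boolean cube has $\ln n=\Theta(\ln d+d-\ell)$ in both models.*

To treat label-non-adaptive algorithms we define a budgeted margin complexity $\mathsf{MC}_\ell(C)$, which satisfies $\mathsf{MC}_1(C)=\Theta(\mathsf{MC}(C))$. It extends the characterization of [DF19] to all budgets, with no loss depending on $\ell$.

**Theorem 1.3.** *Let $C$ be a class over a finite domain. If $C$ is closed under negation, every label-non-adaptive learner with budget $\ell$ and error less than $1/2$ uses at least $\mathsf{MC}_\ell(C)/3$ users. For every $C$ and $\alpha>0$, there is such a learner with error $\alpha$ and $\mathrm{poly}(\mathsf{MC}_\ell(C),\ln|C|,1/\alpha)$ users.*

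**Techniques:** Hide a random set of variables of density $\beta$, and give each of them bias $\rho$ towards a random sign. The law of a user's message is then a polynomial in $\rho$. Our main lemma bounds its expected $L_1$ norm at the complex point $\rho=\cos(\theta+\mathrm i\eta)$ by $\exp(O(\beta\ell\sinh^2\eta))$. The quadratic dependence on small $\eta$ is what removes the loss of $2^\ell$.

It follows that one message cannot distinguish two mixtures of biases with many matching moments. From such mixtures we build blocks of rules for which "always fires" looks like "rarely fires". Chaining many blocks gives the lower bound in Theorem 1.1(b). Playing two chains against each other gives the one in Theorem 1.1(a).

The matching algorithms read random coordinates of the example and extrapolate in the number of coordinates read.

**Corollaries:** The theorems identify the budgets at which interaction becomes unnecessary.

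**Corollary 1.4.** *In either model, $\mathrm{poly}(d)$ users suffice for decision lists if and only if $\ell=\Omega(d/\ln d)$. They suffice for linear separators if and only if $\ell\ge d-O(\ln d)$.*

The case $\ell=1$ of our estimates also closes the gap in the margin complexity of decision lists.

**Corollary 1.5.** *Decision lists on $d$ variables have margin complexity $\exp(\Theta(d^{1/3}\ln^{2/3}d))$.*

### 1.2 Related work

The bounds of [DF19] rest on margin lower bounds for decision lists [BVW07] and for linear separators [GHR92, She08]. To our knowledge, they are the best previous lower bounds for our problems. Theorem 1.3 adapts both ideas of [DF19]: comparing $f$ with $-f$, and using a convex objective that is linear in the label.

Dagan and Feldman [DagF20] proved that large-margin linear separators are hard to learn non-interactively. We borrow their device of pairing a truthful half of the example with a misleading half. Their targets are majorities, and their proof also passes through SQ simulation. A simulation that loses $2^\ell$ gives nothing for decision lists beyond $\ell=O(\sqrt d)$, because Theorem 1.1(a) yields a non-adaptive SQ learner of complexity $e^{O(\sqrt d)}$. The works [ENU20, ENP22] characterize non-interactive agnostic learning and refutation. Their lower bounds do not apply to realizable learning.

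The blockwise growth argument for decision lists is due to Beigel [Bei94]; see [Tha16] for a dual form. Hiding the relevant variables at random is familiar from the pattern matrix method [She11]. Our algorithms use the block decomposition of Klivans and Servedio [KS06]. Its refinement by Podolskii and Proskurin [PP22] already implies the upper bound in Corollary 1.5. The lower bound there improves the $2^{\Omega(d^{1/3})}$ of [BVW07].

Servedio, Tan and Thaler [STT12] proved weight–degree trade-offs for decision lists. The closest precedent for our main lemma is due to Bogdanov, Mande, Thaler and Williamson [BMTW19]. By bounding Chebyshev coefficients in the complex plane, they show that symmetric $k$-wise indistinguishable distributions are $\mathrm{poly}(K)e^{-\Omega(k^2/K)}$-close on any $K$ coordinates, for $K$ up to a constant fraction of the dimension. Our messages may depend on all coordinates. Two-point inequalities with a complex parameter go back to work such as [Wei79], and [GKKRW07] applies real hypercontractivity to one-way communication.

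## 2 Preliminaries

Functions in $C$ take values in $\{-1,1\}$, and the domain $X$ is finite. A learner has error $\alpha$ if, for every target and distribution, its hypothesis has error at most $\alpha$ with probability at least $2/3$. We identify $\{0,1\}^d$ with $\{-1,1\}^d$ when convenient, and assume throughout that $d$ is sufficiently large.

A decision list is a sequence of rules, each consisting of a literal and a value, followed by a default value. A rule *fires* if its literal is true. The list outputs the value of the first firing rule, or the default if none fires. We may assume that each variable occurs exactly once. We write $C_{DL}$ and $C_{HS}$ for decision lists and linear separators. Both classes are closed under negation and have size $e^{O(d^2)}$.

**Channels and algorithms:** A channel $R$ outputs $w$ on input $z$ with probability $R(w|z)$. We write sums over messages; continuous messages only require replacing them by integrals. Define
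$$m_R(w)=\max_zR(w|z),\qquad K(R)=\sum_w m_R(w).$$
The logarithm of $K(R)$ is the maximal leakage [IWK20]. We say that $R$ has *budget* $\ell$ if $K(R)\le2^\ell$. This holds for every $\ell$-bit channel. It also holds for every $(\ell\ln2)$-LDP channel, that is, one with $R(w|z)\le2^\ell R(w|z')$ for all $w,z,z'$. Fixing part of the input does not increase $K(R)$.

For a signed measure $\psi$, put $(R\psi)(w)=\sum_z\psi(z)R(w|z)$.

An algorithm has a public random seed and, as in [DF19], queries each user once. In a non-interactive algorithm the seed determines all channels. In a label-non-adaptive algorithm the seed determines a set of users and their channels. The remaining users apply adaptively chosen channels to their unlabeled points. Our lower bounds allow arbitrary channels of budget $\ell$.

**Representable families:** A family of real functions $\{p_f\}_{f\in C}$ is *$(K,M)$-representable* if there are a random seed $r$, channels $R_r$ with $K(R_r)\le K$, and decoders $g_f$ with $|g_f|\le M$ such that
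$$p_f(z)=\mathbb E\,g_f(r,R_r(z))\qquad\text{for all }f,z.$$
The channels do not depend on $f$. Multiplying the family by one $\{-1,0,1\}$-valued function at most triples $K$, since its value can be appended to the message.

The next lemma is a standard use of rejection sampling and randomized response (compare [BS15, FT21]).

**Lemma 2.1.** *A $(K,M)$-representable family can be represented by channels that are both $\ell$-bit and $(\ell\ln2)$-LDP, with decoders bounded by $M'=20M\max\{1,K/2^\ell\}$. Consequently, $O((M'/\tau)^2\ln(2|C|/\delta))$ users suffice to estimate all means $\mathbb E\,p_f$ within $\tau$, non-interactively and with probability $1-\delta$.*

*Proof.* Fix $R=R_r$. Add to the seed $2^\ell-1$ independent samples $w_1,w_2,\dots$ from $m_R/K(R)$. The user accepts each $w_j$ with probability $R(w_j|z)/m_R(w_j)$. Let $J$ be the first accepted index, or $0$ if there is none. For every input $z$,
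$$\sigma:=\Pr[J\ne0]=1-(1-1/K(R))^{2^\ell-1}\ge\tfrac14\min\{1,2^\ell/K\}.$$
Given $J\neq0$, the sample $w_J$ has law $R(\cdot|z)$. So if $v_0=0$ and $v_j=g_f(r,w_j)/\sigma$, then $v_J$ has mean $p_f(z)$.

The user sends $J'=J$ with probability $1/3$, and a uniform index in $\{0,\dots,2^\ell-1\}$ otherwise. The likelihood ratio is at most $1+2^{\ell-1}\le2^\ell$. If $\bar v$ is the average of all the $v_j$, the decoder $3v_{J'}-2\bar v$ has the required mean and is bounded by $5M/\sigma$. The last claim follows from Hoeffding's inequality and a union bound. ∎

**Margin complexity:** Recall that $\mathsf{MC}(C)$ is the least $M$ for which there are vectors $a_f,b_x$ in a Euclidean unit ball with $f(x)\langle a_f,b_x\rangle\ge1/M$ for all $f,x$.

**Definition 2.2.** $\mathsf{MC}_\ell(C)$ is the infimum of all $M$ for which some $(2^\ell,M)$-representable family satisfies $f(x)p_f(x)\ge1$ for all $f\in C$ and $x\in X$.

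The usual connection between margins and protocols with small bias [LS09] gives
$$\mathsf{MC}(C)/\sqrt2\le\mathsf{MC}_1(C)\le\tfrac\pi2\mathsf{MC}(C).\tag{1}$$
For the first inequality, $p_f(x)$ is the inner product, averaged over $r$, of the vectors $\big(g_f(r,w)\sqrt{m_{R_r}(w)}\big)_w$ and $\big(R_r(w|x)/\sqrt{m_{R_r}(w)}\big)_w$. Their norms are at most $\sqrt2M$ and $1$. For the second, send $\operatorname{sign}\langle r,b_x\rangle$ for a standard Gaussian $r$, and multiply it by $\operatorname{sign}\langle r,a_f\rangle$. The mean of the product is $\frac2\pi\arcsin\frac{\langle a_f,b_x\rangle}{\|a_f\|\|b_x\|}$.

For $1\le\ell\le d$ we abbreviate
$$\Lambda=\ln(1+d/\ell^{3/2}),\qquad T=(d\Lambda^2)^{1/3}.$$
Note that $\Lambda\ge1/(2\sqrt d)$, $T\ge1/2$ and $\sqrt{d/T}=T/\Lambda$.

## 3 Lower bounds for non-interactive and label-non-adaptive algorithms

We begin with the first half of Theorem 1.3.

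**Theorem 3.1.** *If $C$ is closed under negation and has a label-non-adaptive learner with $n$ users, budget $\ell$ and error less than $1/2$, then $\mathsf{MC}_\ell(C)\le3n$.*

*Proof.* Let $R_{r,i}$ be the channel of user $i$ if the seed $r$ determines it, and a constant channel otherwise. Fix $f\in C$ and a distribution $D$.

The adaptive users can be simulated from $D$ alone. The event that the hypothesis has error below $1/2$ with respect to $f$ has probability at least $2/3$ under target $f$, and at most $1/3$ under target $-f$. By subadditivity of total variation, for uniform $i\in[n]$,
$$\frac1{3n}\le\mathbb E_{r,i}\,\frac12\sum_w\Big|\mathbb E_{x\sim D}\big[R_{r,i}(w|x,f(x))-R_{r,i}(w|x,-f(x))\big]\Big|.$$
The expression in square brackets equals $f(x)\big(R_{r,i}(w|x,1)-R_{r,i}(w|x,-1)\big)$. Hence, for a uniform sign $y$,
$$\frac1{3n}\le\mathbb E_{r,i,y}\sum_w\big|\mathbb E_{x\sim D}[f(x)R_{r,i}(w|x,y)]\big|.$$

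Consider the channel $x\mapsto R_{r,i}(x,y)$ with seed $(r,i,y)$. We have shown that for every $D$, some decoder bounded by $1$ has correlation at least $1/(3n)$ with $f$. These decoders form a convex set. By the minimax theorem, one decoder achieves this bound, up to an arbitrarily small loss, at every $x$ simultaneously. Rescaling proves the claim. ∎

### 3.1 What one message reveals

**Lemma 3.2.** *Let $0<\delta\le1$ and $q=1+\delta$. For $z\in\mathbb C$ define*
$$J(z)=\tfrac12\big(|1+z|^q+|1-z|^q\big)-1.$$
*If $\rho=\cos(\theta+\mathrm i\eta)$ with $\theta,\eta$ real, and $h=\sinh^2\eta$, then*
$$J(\rho z)\le800(1+h/\delta)J(z).$$

*Proof.* We use the elementary facts
$$\tfrac12(|1+\rho|+|1-\rho|)=\cosh\eta,\qquad|\rho|^2\le1+h,\qquad(\operatorname{Im}\rho)^2\le h.$$
Let $H(z)=\delta(\operatorname{Re}z)^2+(\operatorname{Im}z)^2$. For $|z|\le1/2$, the function $\phi(t)=|1+tz|^q$ on $[-1,1]$ satisfies
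$$\phi''(t)=q\delta|z|^2|1+tz|^{q-2}+q(1-\delta)(\operatorname{Im}z)^2|1+tz|^{q-4}.$$
Both powers of $|1+tz|$ lie in $[8/27,8]$. Since $J(z)=\frac12\int_{-1}^1(1-|t|)\phi''(t)\,dt$, we obtain
$$H(z)/8\le J(z)\le8H(z)\qquad(|z|\le1/2).\tag{2}$$

*Case 1: $|z|\ge1/4$.* The function $t\mapsto J(tz)$ is even and convex, so (2) gives $J(z)\ge\delta/128$. Also
$$1\pm\rho z=\tfrac{1+\rho}2(1\pm z)+\tfrac{1-\rho}2(1\mp z).$$
By the triangle inequality in $L_q$,
$$1+J(\rho z)\le(\cosh\eta)^q(1+J(z))\le(1+h)(1+J(z)).$$
Therefore $J(\rho z)\le(1+129h/\delta)J(z)$.

*Case 2: $|z|<1/4$ and $h\ge3$.* Since $q\le2$, we have $J(\rho z)\le(1+|\rho z|^2)^{q/2}-1\le|\rho z|^2$. By (2), this is at most $\frac{4h}{3\delta}H(z)\le11(h/\delta)J(z)$.

*Case 3: $|z|<1/4$ and $h<3$.* Here $|\rho|\le2$, and
$$H(\rho z)\le4\delta|z|^2+8(\operatorname{Im}z)^2+2h(\operatorname{Re}z)^2\le(12+2h/\delta)H(z).$$
Applying (2) twice gives $J(\rho z)\le(768+128h/\delta)J(z)$. ∎

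Let $s\in\{-1,0,1\}^m$ have independent coordinates, each equal to $1$ and to $-1$ with probability $\beta/2$. For $x\in\{-1,1\}^m$ define
$$\mu_{s,\rho}(x)=\prod_{i=1}^m\frac{1+\rho s_ix_i}2.$$
This is a probability distribution when $\rho\in[-1,1]$.

**Lemma 3.3.** *Suppose $0<\beta\le1/1600$, $\eta>0$ and $1600\beta\sinh^2\eta\le\delta\le1$. Let $\lambda$ be a finitely supported signed measure on $[-1,1]$ that annihilates all polynomials of degree at most $k$. Every channel $R$ with budget $\ell$ satisfies*
$$\mathbb E_s\Big\|R\int\mu_{s,\rho}\,d\lambda(\rho)\Big\|_1\le\frac{2\|\lambda\|_1}{\eta}\,e^{\delta\ell-k\eta}.$$

*Proof.* Put $q=1+\delta$ and $\rho=\cos(\theta+\mathrm i\eta)$. Let $\Pi_\rho$ map the complex function $a+bx_1$ of a uniform sign $x_1$ to the function $a+\rho bs_1$ of $s_1$. We claim that $\Pi_\rho$ is a contraction in $L_q$.

If $a\ne0$, scale so that $a=1$. Lemma 3.2 and our assumptions give
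$$\mathbb E|1+\rho bs_1|^q=1+\beta J(\rho b)\le1+J(b)=\mathbb E|1+bx_1|^q.$$
If $a=0$, use $\beta|\rho|^q\le\beta(1+\sinh^2\eta)\le1$. Applying this one coordinate at a time shows that $\Pi_\rho^{\otimes m}$ is also a contraction.

Define $G(\rho)(s,w)=(R\mu_{s,\rho})(w)$, and use the norm $\|G\|=\mathbb E_s\sum_w|G(s,w)|$. For each $w$, the function $G(\rho)(\cdot,w)$ equals $\Pi_\rho^{\otimes m}R(w|\cdot)$. With $x$ uniform, Hölder's inequality gives
$$\|G(\rho)\|\le\sum_w\|R(w|\cdot)\|_q\le\sum_w\big(\mathbb E_xR(w|x)\big)^{1/q}m_R(w)^{1-1/q}\le K(R)^{1-1/q}\le e^{\delta\ell}.\tag{3}$$

Since $G$ is a polynomial, it has a finite Chebyshev expansion $G(\cos\zeta)=G_0+2\sum_{j\ge1}G_j\cos(j\zeta)$, valid for complex $\zeta$. The coefficient of $e^{-\mathrm ij\theta}$ in $G(\cos(\theta+\mathrm i\eta))$ is $e^{j\eta}G_j$. So (3) implies $\|G_j\|\le e^{\delta\ell-j\eta}$.

Integration against $\lambda$ removes all terms with $j\le k$. Chebyshev polynomials are bounded by $1$ on $[-1,1]$, and $\sum_{j>k}e^{-j\eta}\le e^{-k\eta}/\eta$. The lemma follows. ∎

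### 3.2 Hard distributions for decision lists

Let $L$ be an integer with $1600\le L\le\sqrt d$. Independently place each variable in one of the blocks $I_1,\dots,I_L$, with probability $1/(2L)$ each, and leave it unused otherwise. Give each variable $i$ an independent uniform sign $\sigma_i$.

Condition on every block having at least $d/(4L)$ variables. By Chernoff's bound, this event has probability at least $1-Le^{-d/(16L)}\ge1/2$. Let $S$ denote the resulting blocks and signs.

Block $j$ *fires* on $x$ if $x_i\ne\sigma_i$ for some $i\in I_j$. Define $f_S(x)=(-1)^j$, where $j$ is the first firing block, or $j=L+1$ if there is none. This is a decision list. In all the products below, unused variables are uniform.

**Lemma 3.4.** *Let $0<\kappa\le1$, let $k\ge1$ be an integer with $k^2\le\kappa d/(64L)$, and let $\eta>0$ satisfy $\delta:=1600\sinh^2(\eta)/L\le1$. Put*
$$\Delta=\frac{24}\eta e^{\delta\ell-k\eta}.$$
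*There are distributions $N_j,A_j,B_j$ on block $j$, depending only on that block and its signs, with the following properties.*

1. *The block never fires under $N_j$, and always fires under $A_j$ and $B_j$.*
2. *Fix $j$, and fix one of the letters $N,A,B$ for each other block. Let $E$ be the product of the corresponding distributions. Every channel $R$ with budget $\ell$ satisfies*
$$\mathbb E_S\big\|R\big(E\otimes(N_j+\kappa A_j-(1+\kappa)B_j)\big)\big\|_1\le\Delta.$$

*Proof.* Let $t=16L/d$, which is at most $1/4$. Markov's inequality for polynomials states that $\max|Q'|\le k^2\max|Q|$ on $[-1,1]$ when $\deg Q\le k$. Thus the functional $Q\mapsto Q(1)-Q(1-t)$ has norm at most $k^2t\le\kappa/4$ on these polynomials.

By finite-dimensional duality and Carathéodory's theorem, this functional is integration against a finitely supported measure $\nu$ on $[-1,1]$ with $\|\nu\|_1\le\kappa/4$. Let $\lambda$ be the unit mass at $1$, minus the unit mass at $1-t$, minus $\nu$. It annihilates polynomials of degree at most $k$, and $\|\lambda\|_1\le3$.

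Let $\mu^j_\rho$ be the product distribution on block $j$ with means $\rho\sigma_i$. Put $\psi_j=\int\mu^j_\rho\,d\lambda(\rho)$ and $N_j=\mu^j_1$. Then $N_j$ is the point mass at the unique non-firing assignment. The mass $a$ that $\psi_j$ gives this assignment satisfies
$$a\ge1-(1-t/2)^{|I_j|}-\kappa/4\ge3/4-e^{-2}>1/2.$$
On firing assignments, the positive part of $\psi_j$ has mass at most $\kappa/4$. The total mass of $\psi_j$ is zero. Hence the positive and negative parts of $\psi_j/a-N_j$ are supported on firing assignments and have masses $\kappa'$ and $1+\kappa'$ for some $\kappa'\le\kappa$. Add mass $\kappa-\kappa'$ at one firing assignment to both parts, and normalize. This defines $A_j,B_j$ with
$$\psi_j/a=N_j+\kappa A_j-(1+\kappa)B_j.$$

It remains to prove the second property. Replacing $\psi_j/a$ by $\psi_j$ costs a factor of $2$. Passing to the unconditioned choice of blocks, while keeping the indicator that the other blocks are large, costs another factor of $2$. Note that $\psi_j$ is defined for a block of any size.

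Now fix the other blocks and their signs. By convexity we may also fix the values of their variables. The channel on the remaining variables still has budget $\ell$. Each remaining variable belongs to $I_j$ independently with probability $\beta=1/(L+1)$. Lemma 3.3 bounds the conditional expectation by $(6/\eta)e^{\delta\ell-k\eta}=\Delta/4$. ∎

### 3.3 Applications

**Theorem 3.5.** *For fixed $\alpha<1/2$ and $1\le\ell\le d$, a non-interactive learner for $C_{DL}$ with error $\alpha$ and budget $\ell$ needs*
$$n\ge\Omega(d^{-1/2})\cdot\exp\Big(\Omega\Big(\frac d{\ell+\sqrt d}\Big)\Big).$$

*Proof.* It suffices to prove the bound for $2d$ variables and $\ell\le3d$, adding a dummy variable for odd dimensions. Choose an even constant $L\ge1600$ and a constant $\kappa\in(0,1]$ such that
$$\omega:=\frac{1-2/L}{1+\kappa}>2\alpha.$$
Apply Lemma 3.4 with $k=\lfloor\sqrt{\kappa d/(64L)}\rfloor$ and $\eta=\min\{1/2,k/(4\ell)\}$. Since $\delta\le2\eta^2$, we have $\delta\le1$ and $\delta\ell\le k\eta/2$. Therefore
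$$\Delta\le\frac{24}{\eta}e^{-k\eta/2}\le O(\sqrt d)\exp\Big(-\Omega\Big(\frac d{\ell+\sqrt d}\Big)\Big).$$

Write $N_{<j}$ for $N_1\otimes\dots\otimes N_{j-1}$, and similarly for other products. Define
$$P_j=N_{<j}\otimes B_{\ge j}\quad(j\le L+1),\qquad Q_j=N_{<j}\otimes\frac{N_j+\kappa A_j}{1+\kappa}\otimes B_{>j}\quad(j\le L).$$
Under $P_j$ we have $f_S=(-1)^j$. Moreover, $Q_j\ge P_{j+1}/(1+\kappa)$ pointwise, and Lemma 3.4 gives $\mathbb E_S\|R(Q_j-P_j)\|_1\le\Delta$.

Make an independent copy $S',P'_j,Q'_j$ on the other $d$ variables. To generate an example, draw a uniform pair $(i,j)\in[L]^2$ of equal parity and set $y=(-1)^i=(-1)^j$. Then draw $(x,x')$ in one of three ways:
$$\mathcal P_0:\ P_i\otimes Q'_j,\qquad\mathcal P_1:\ Q_i\otimes P'_j,\qquad\mathcal P_*:\ P_i\otimes P'_j.$$
The distribution $\mathcal P_0$ is labeled by the decision list $f_S(x)$, and $\mathcal P_1$ by $f_{S'}(x')$.

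*The two distributions are hard to distinguish.* Let $R$ be a channel on labeled examples with budget $\ell$. Fixing $i,j,S,x$ and averaging over $S'$ gives $\mathbb E\|R(\mathcal P_0-\mathcal P_*)\|_1\le\Delta$. The same holds for $\mathcal P_1$. So the transcripts under $\mathcal P_0$ and $\mathcal P_1$ have total variation distance at most $n\Delta$, on average over $S,S'$.

*No hypothesis is good for both.* Both unlabeled marginals dominate the measure
$$\frac{2}{L^2(1+\kappa)}\sum_{\substack{2\le i,j\le L\\ i+j\text{ odd}}}P_i\otimes P'_j.$$
The sum has $L^2/2-L$ terms, so this measure has mass $\omega$. The two targets disagree everywhere on its support. Thus the errors of any hypothesis under $\mathcal P_0$ and $\mathcal P_1$ sum to at least $\omega>2\alpha$.

For every $S,S'$, a successful learner must therefore produce transcripts at distance at least $1/3$. Hence $n\ge1/(3\Delta)$. ∎

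**Theorem 3.6.** *For $1\le\ell\le d$, $\ \mathsf{MC}_\ell(C_{DL})\ge\Omega(d^{-1/2})\,e^{\Omega(T)}$.*

*Proof.* Take $L=1600\lceil T\rceil$, $\kappa=1/2$ and $k=\lfloor\sqrt{d/(128L)}\rfloor$. There is an absolute constant $c\in(0,1/6]$ with $k\ge2cT/\Lambda$. Set $\eta=c\Lambda$. Then $k\eta\ge2c^2T$ and $\delta=\sinh^2(\eta)/\lceil T\rceil$.

We check that $\delta\le1$. This is clear if $\Lambda\le1$. Otherwise $\sinh^2\eta\le e^{\Lambda/3}/4\le d^{1/3}\le T$.

Next, $d/\ell^{3/2}=e^\Lambda-1\ge\Lambda e^{\Lambda/2}$ and $\sinh\eta\le\eta e^\eta$. These give
$$\ell\sinh^2\eta\le\big(d^{2/3}\Lambda^{-2/3}e^{-\Lambda/3}\big)\big(c^2\Lambda^2e^{\Lambda/3}\big)=c^2T^2.$$
So $\delta\ell\le c^2T$, and Lemma 3.4 applies with $\Delta\le O(\sqrt d)e^{-c^2T}$.

Let $\{p_f\}$ be $(2^\ell,M)$-representable with $fp_f\ge1$. Define
$$U_j=N_{<j}\otimes A_{\ge j}\quad(j\le L+1),\qquad V_j=N_{<j}\otimes B_j\otimes A_{>j}\quad(j\le L).$$
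Let $u_j$ and $v_j$ be the means of $(-1)^jp_{f_S}(x)$ under $U_j$ and $V_j$, averaged over $S$. Both lie in $[1,M]$.

The measure $U_{j+1}+\frac12U_j-\frac32V_j$ has the form in Lemma 3.4. Since the decoders are bounded by $M$,
$$\big|-u_{j+1}+\tfrac12u_j-\tfrac32v_j\big|\le M\Delta.$$
Hence $u_{j+1}\le u_j/2+M\Delta$. Iterating gives $1\le u_{L+1}\le M(2^{-L}+2\Delta)$, which proves the theorem. ∎

For linear separators, a second-moment argument on adjacent level sets suffices.

**Theorem 3.7.** *For $1\le\ell\le d$, $\ \mathsf{MC}_\ell(C_{HS})=\Omega\big(2^{(d-\ell)/4}/\sqrt d\big)$.*

*Proof.* Work over $\{0,1\}^d$. Choose an odd $b\ge3$ between $2^{(d-\ell)/2}$ and $3\cdot2^{(d-\ell)/2}$. Let $a$ have independent coordinates, uniform on the $b$ consecutive integers centered at zero. For $u\in\mathbb Z$, put $f_{a,u}(x)=\operatorname{sign}(\langle a,x\rangle-u+\frac12)$. For a channel $R$, define
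$$F_w(u)=2^{-d}\sum_{x:\langle a,x\rangle=u}R(w|x),\qquad e_w=2^{-d}\sum_xR(w|x).$$

Suppose that $\{p_f\}$ is $(2^\ell,M)$-representable with $fp_f\ge1$. Sum this inequality for $f_{a,u}$ over all $u$ and all $x$ with $\langle a,x\rangle\in\{u-1,u\}$. Each $x$ is counted twice, so
$$2\le M\,\mathbb E_{R,a}\sum_w\sum_u|F_w(u)-F_w(u-1)|.\tag{4}$$
Writing $\pi_{x,x'}$ for the law of $\langle a,x-x'\rangle$, we have
$$\mathbb E_a\sum_u\big(F_w(u)-F_w(u-1)\big)^2=4^{-d}\sum_{x,x'}R(w|x)R(w|x')\big(2\pi_{x,x'}(0)-\pi_{x,x'}(1)-\pi_{x,x'}(-1)\big).$$

The last factor is $2$ if $x=x'$, and $0$ at Hamming distance one. At larger distances it is at most $2/b^2$. Indeed, consecutive probabilities of a sum of two of our uniform variables differ by at most $1/b^2$, and further convolution preserves this. The display is therefore at most $2\big(2^{-d}e_wm_R(w)+e_w^2/b^2\big)$.

For each $a$, at most $db$ values of $u$ contribute to (4). Using Cauchy–Schwarz over $u$ and then over $w$,
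$$2\le M\sqrt{2db}\,\big(2^{-(d-\ell)/2}+1/b\big).$$
The choice of $b$ gives the claim. ∎

## 4 Matching learning algorithms

All channels in this section are implemented through Lemma 2.1, so they are both short and private. We first prove the second half of Theorem 1.3.

**Theorem 4.1.** *Every class $C$ has a label-non-adaptive learner with error $\alpha$, budget $\ell$ and $\mathrm{poly}(\mathsf{MC}_\ell(C),\ln|C|,1/\alpha)$ users.*

*Proof.* Take a family as in Definition 2.2 with $M=2\mathsf{MC}_\ell(C)$. For a distribution $\pi$ on $C$, put $p_\pi=\sum_f\pi(f)p_f$ and
$$\Phi(\pi)=\mathbb E\big[\max\{1,|p_\pi(x)|\}-yp_\pi(x)\big].$$
This function is convex and vanishes at the point mass on the target. The integrand is nonnegative, and is at least $1$ when $yp_\pi(x)\le0$. So $\operatorname{sign}p_\pi$ has error at most $\Phi(\pi)$.

Let $u_\pi(x)=\operatorname{sign}(p_\pi(x))\mathbf 1[|p_\pi(x)|>1]$. A subgradient of $\Phi$ has coordinates
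$$\mathbb E[u_\pi(x)p_f(x)]-\mathbb E[yp_f(x)],\qquad f\in C.$$
The second term does not depend on $\pi$, and we estimate it once. The first does not involve labels, and we estimate it with fresh users at each iterate. Lemma 2.1 supplies all these estimates within $\alpha/8$.

Run multiplicative weights on the estimated subgradients. For loss vectors with entries $O(M)$, its average regret after $t$ steps is $O(M\sqrt{\ln(2|C|)/t})$ [FS97]. This is at most $\alpha/2$ for some $t=O(M^2\ln(2|C|)/\alpha^2)$. Estimation errors add at most $\alpha/2$. By convexity, the average iterate has $\Phi\le\alpha$. Allowing failure probability $1/(3(t+1))$ in each use of Lemma 2.1 completes the proof. ∎

A pointwise approximation of the class makes the adaptive phase unnecessary.

**Lemma 4.2.** *If a $(K,M)$-representable family satisfies $|p_f-f|\le\alpha/2$ everywhere, then $C$ has a non-interactive learner with error $\alpha$, budget $\ell$ and*
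$$O\big(M^2\max\{1,K/2^\ell\}^2\ln(2|C|)/\alpha^2\big)$$
*users.*

*Proof.* Estimate every $\mathbb E[yp_f(x)]$ within $\alpha/2$, and output an $f$ with the largest estimate. Each estimate is within $\alpha$ of $\mathbb E[yf(x)]$. The output therefore has correlation at least $1-2\alpha$ with the label. ∎

We now construct such families for decision lists.

**Lemma 4.3.** *Consider $m$ rules on distinct variables, with values in $[-1,1]$. Let $F(x)$ be the value of the first firing rule, or $0$ if none fires. Let $g\in[m]$, $0<\tau<1$, and let $k\ge8\sqrt{m/g}/\tau$ be an integer. From the indices and values of $kg$ independent uniformly chosen variables among these $m$, one can compute an estimator bounded by $e^{O(k)}$ whose mean is within $\tau$ of $F(x)$. If no rule fires, the estimator is zero.*

*Proof.* Let $Y_j$ be the value of the earliest firing rule, in list order, among the first $jg$ samples. Put $Y_j=0$ if there is none. Let $v_1,v_2,\dots$ be the values of all firing rules in order, and let $u_h=(1-h/m)^g$. Then
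$$\mathbb EY_j=\sum_{h\ge1}v_h(u_{h-1}^j-u_h^j).$$

Define a polynomial $Q(u)=\sum_jc_ju^j$ of degree $k-1$ by
$$Q(\cos^2\theta)=\varphi(\theta)^2,\qquad\varphi(\theta)=\frac{\sin k\theta}{k\sin\theta}.$$
It satisfies $Q(1)=1$ and $0\le Q\le1$ on $[0,1]$. Its coefficients in the Chebyshev basis for $[0,1]$ thus have magnitude at most $2$. The absolute coefficients of the $j$th basis polynomial sum to at most $6^j$. Hence $\sum_j|c_j|=e^{O(k)}$.

Our estimator is $\sum_jc_jY_j$. It vanishes if no rule fires. Otherwise its mean is $\sum_hv_h(Q(u_{h-1})-Q(u_h))$. This differs from $v_1$ by at most $Q(u_1)$ plus the variation of $Q$ on $[0,u_1]$.

Write $u_1=\cos^2\theta_1$ with $\theta_1\in(0,\pi/2]$, so that $\sin^2\theta_1\ge g/(2m)$. On $(0,\pi/2]$ we have $|\varphi|\le\min\{1,1/(k\sin\theta)\}$ and $|\varphi'|\le2/\sin\theta$. The error is therefore at most
$$\frac1{k\sin\theta_1}+\int_{\theta_1}^{\pi/2}\frac{4\,d\theta}{k\sin^2\theta}\le\frac5{k\sin\theta_1}\le\tau.\qquad∎$$

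**Theorem 4.4.** *For fixed $\alpha\in(0,1/2)$ and $1\le\ell\le d$, there are $k=O(d/(\ell+\sqrt d))$ and a $(2^{\ell+k},e^{O(k)})$-representable family with $|p_f-f|\le\alpha/2$ for all $f\in C_{DL}$.*

*Proof.* A list with default $v$ can be written as $v+2F$, with $F$ as in Lemma 4.3 and $m=d$. Take
$$\tau=\alpha/4,\qquad c=9/\tau,\qquad g=\max\{1,\lfloor\ell^2/(c^2d)\rfloor\},\qquad k=\lceil8\sqrt{d/g}/\tau\rceil.$$
Then $k\le c\sqrt{d/g}=O(\min\{\sqrt d,d/\ell\})$. The seed specifies $kg$ random coordinates, and the channel sends their values. If $g>1$, then $kg\le c\sqrt{dg}\le\ell$. If $g=1$, then $kg=k$. ∎

**Theorem 4.5.** *For $1\le\ell\le d$, $\ \mathsf{MC}_\ell(C_{DL})\le e^{O(T)}$.*

*Proof.* If $\ell\ge d^{2/3}$, then $T=\Theta(d/\ell)$. Double the functions from Theorem 4.4 with $\alpha=1/4$, and apply Lemma 2.1.

Now let $\ell<d^{2/3}$, so that $\Lambda\ge\ln2$. Split the list into $L=\lceil T\rceil$ consecutive blocks, each of size between $d/(2L)$ and $2d/L$. Put
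$$k=\lceil32\sqrt{2d/L}\rceil=O(T/\Lambda),\qquad b=\max\{1,\min\{L,\lfloor\ell/k\rfloor\}\}.$$
The channel sends $k$ batches of $b$ independent uniform coordinates. It does not depend on the list, and uses at most $\ell+k$ bits.

A batch meets block $i$ with a known probability $\sigma_i\ge1-e^{-b/(2L)}\ge b/(4L)$. Given that all batches meet it, their first hits are independent uniform variables of that block. In this event, apply Lemma 4.3 with $g=1$ and $\tau=1/4$, and divide the result by $\sigma_i^k$. Otherwise output zero.

The mean $p_i(x)$ of this decoder is zero if no rule of block $i$ fires. Otherwise it is within $1/4$ of the value of the block's first firing rule. The decoder is bounded by $e^{O(k)}(4L/b)^k$. Moreover,
$$\frac Lb\le\max\Big\{1,\frac{2Lk}\ell\Big\},\qquad\frac{Lk}\ell=O\Big(\frac{T^2}{\Lambda\ell}\Big)=O\big(\Lambda^{1/3}e^{2\Lambda/3}\big).$$
So the bound on the decoder is $e^{O(k\Lambda)}=e^{O(T)}$.

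With $v$ the default value, define
$$p_f=v+\sum_{i=1}^L4^{L+1-i}p_i.$$
If no rule fires, then $fp_f=1$. If the first firing rule lies in block $i$, then
$$fp_f\ge4^{L+1-i}\big(\tfrac34-\tfrac54\cdot\tfrac13\big)\ge1.$$
This family is $(2^{\ell+k},e^{O(T)})$-representable. Lemma 2.1 reduces the budget to $\ell$ at a further cost of $20\cdot2^k=e^{O(T)}$. ∎

## 5 Implications for private and communication-constrained learning

We now assemble the statements of Section 1.1. Theorem 1.3 is the combination of Theorems 3.1 and 4.1.

Both $C_{DL}$ and $C_{HS}$ shatter the $d$ standard basis vectors. The usual VC argument, with uniformly random labels on these points, gives $n=\Omega(d)$ for every fixed $\alpha<1/2$. Multiplying this by a bound of the form $n\ge\Omega(d^{-1/2})e^{\Omega(t)}$ yields $\ln n=\Omega(\ln d+t)$.

*Proof of Theorem 1.1.* For (a), the lower bound follows from Theorem 3.5 and the observation above. The upper bound follows from Theorem 4.4 and Lemma 4.2. For (b), use Theorems 3.1 and 3.6 for the lower bound, and Theorems 4.1 and 4.5 for the upper bound. ∎

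*Proof of Theorem 1.2.* Theorems 3.1 and 3.7 give the lower bound for label-non-adaptive algorithms, which include non-interactive ones. The identity channel shows that the family $p_f=f$ is $(2^d,1)$-representable. Lemma 4.2 then gives a non-interactive learner with $O(d^2\,4^{d-\ell})$ users. ∎

Corollary 1.4 follows by setting the exponents to $O(\ln d)$. Here we use that $T=\Omega(d^{1/3})$ for $\ell\le d^{2/3}$, and $T=\Theta(d/\ell)$ otherwise. Corollary 1.5 follows from (1) and Theorems 3.6 and 4.5 at $\ell=1$.

## 6 Discussion

For decision lists, a larger budget is a poor substitute for interaction. The order of the non-interactive exponent does not change until $\ell$ exceeds $\sqrt d$, and it then falls only as $d/\ell$. Adaptive access to unlabeled data lowers the order of the exponent exactly when $\ell=o(d^{2/3})$.

Our bounds leave the constants in the exponents undetermined, and Theorems 1.1 and 1.2 treat the error as fixed. Our algorithms also enumerate the class. It would be interesting to know whether a non-interactive learner for decision lists can run in polynomial time at the threshold budget $\ell=\Theta(d/\ln d)$.
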